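# Pseudorandom Reshuffling Matches Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Reshuffling (RR) was recently shown to dominate Stochastic Gradient Descent (SGD) on smooth convex finite sums, at large stepsizes and after any number of epochs. The proof needs uniformly random permutations, while the permutations of an actual run are computed from a short seed. We show that the difference matters. If each seed is assigned its own random permutation of the $n$ components, then even with $\Omega(n)$ seed bits the worst-case error after one epoch exceeds that of RR by a factor of order $\sqrt n$. Our main result is that a structured generator avoids this loss. For a run of $T$ steps, it expands one seed of $2^{O((\log\log T)^2)}$ bits into the permutations of all epochs. With these permutations, unmodified Shuffling SGD attains the rate of RR up to polylogarithmic factors, on every smooth convex finite sum, in every dimension, and after any number of epochs.

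## 1 Introduction

Shuffling SGD minimizes $f=\frac1n\sum_{j=1}^n f_j$ by making $K$ passes over the components, each in the order given by a permutation. RR draws these permutations independently and uniformly. For convex $L$-smooth components and any stepsize $\eta\le 1/(6L)$, Liu (2026a) proved that RR has expected error at most a constant times

$$\frac{D^2}{\eta nK}+\min\{1,\eta nL\}\,\eta\sigma_\star^2. \tag{1}$$

Here $D$ is the initial distance to a minimizer and $\sigma_\star^2$ is the gradient variance at the minimizer. This bound is never worse than that of SGD. Earlier bounds under the same assumptions required $\eta\lesssim 1/(nL)$, and so were $n$ times weaker when $\sigma_\star=0$.

The two kinds of result ask very different things of the data order. The small-step analyses use only the variance of partial sums, which depends on pairs of positions. The proof of (1) exchanges two entries of a permutation and uses that its distribution is unchanged. Only the uniform distribution is invariant under all such exchanges, so the argument needs $\Theta(nK\log n)$ random bits.

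A data loader uses far fewer. Its seed may be determined by the first few indices, and a high-dimensional iterate has room to record them. The iterate can then be correlated with every index still to come. This raises the question:

*Can shuffles computed from a short seed achieve the large-stepsize rate of RR?*

### 1.1 Our Contributions

They can, but the generator has to be designed for it.

- We construct **Reed–Muller Reshuffling (RMR)**. It uses $2^{O((\log\log T)^2)}$ random bits for an entire run of $T=nK$ steps and never looks at the data. It achieves (1), up to polylogarithmic factors, for all $\eta\le 1/(L\operatorname{polylog}T)$ (Theorem 1). Its tuned rate therefore matches that of RR up to such factors for every $K$ (Corollary 1). A polylogarithmic seed suffices if a loss of $T^\varepsilon$ is allowed.
- We show that a generic generator fails, even with an exponentially longer seed (Theorem 2). In particular, almost $t$-wise independence does not imply (1), even for $t$ of order $n/\log n$.

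The analysis uses no exchange coupling. Its main tool is an inequality for Reed–Muller codes, which shows that gradient dynamics cannot become strongly correlated with the next symbol of a random codeword.

### 1.2 Related Work

The small-step theory is due to Mishchenko et al. (2020) and Nguyen et al. (2021). The proof of (1) builds on couplings of Nagaraj et al. (2019) and Sherman et al. (2021). Liu (2026b) extends it to $\eta<2/L$ and shows that (1) is tight for RR when $1/(nK)\le\eta L\le1$. Chen and Zhang (2026) treat the last iterate. These large-step results all concern uniform permutations; see also the survey of Emmanouilidis (2026).

Other orders are studied by Rajput et al. (2022) and Lu et al. (2022a,b), with the aim of reducing the noise term. To our knowledge, no low-randomness permutation scheme was known to improve on the rate $LD^2/K$ for general smooth convex sums with $\sigma_\star=0$. We improve it by a factor $n/\operatorname{polylog}T$.

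The closest ideas come from pseudorandomness. Recycling randomness along a binary tree goes back to Nisan (1992) and Impagliazzo et al. (1994). Hoza et al. (2021) showed that the latter generator fools permutation branching programs of unbounded width with one accepting state, although a random generator does not. Our two theorems exhibit the same contrast for nonlinear dynamics and sampling without replacement. The swapping network we use is the classical butterfly.

## 2 Preliminary

**Notation.** The symbol $\lesssim$ hides absolute constants. All probability spaces are finite. We write $\mathcal G\vee Z$ for the $\sigma$-algebra generated by $\mathcal G$ and $Z$. For a scalar $\chi$ and a vector $x$, let $\operatorname{Cov}(\chi,x\mid\mathcal G)=\mathbb E[(\chi-\mathbb E[\chi\mid\mathcal G])x\mid\mathcal G]$. The Bregman divergence of $h$ is $\mathrm B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

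**Assumptions.** The components are defined on a Euclidean space of arbitrary dimension.

**Assumption 1.** Every $f_j$ is convex and $L$-smooth, and $f$ has a minimizer $x_\star$.

Put $f_\star=f(x_\star)$ and $\sigma_\star^2=\frac1n\sum_j\|\nabla f_j(x_\star)\|^2$.

**Lemma 1.** *If $h$ is convex and $L$-smooth, then $\|\nabla h(x)-\nabla h(y)\|^2$ is at most $2L\,\mathrm B_h(x,y)$, and at most $L\langle\nabla h(x)-\nabla h(y),x-y\rangle$. If also $h\ge0$, then for every $a\ge1$,*

$$h(y)\le(1+1/a)\,h(x)+aL\|y-x\|^2. \tag{2}$$

The first two inequalities are standard (Nesterov, 2018). Inequality (2) follows from smoothness, Young's inequality and $\|\nabla h\|^2\le2Lh$.

**Reed–Muller words.** Identify $0\le t<2^e$ with its bits $t_1,\dots,t_e$, where $t_1$ is the least significant. For a finite abelian group $\Gamma$, every word $Z\in\Gamma^{2^e}$ has a unique expansion

$$Z_t=\sum_{A\subseteq\{1,\dots,e\}}z_A\prod_{i\in A}t_i .$$

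We call $z_A$ a coefficient of degree $|A|$. The group $\mathrm{RM}_\nu(e,\Gamma)$ consists of the words whose coefficients of degree above $\nu$ vanish. A *block of level $l$* is an interval $\{w2^l,\dots,(w+1)2^l-1\}$. The restriction $Z_J$ to such a block $J$ is a word in the variables $t_1,\dots,t_l$.

## 3 Shuffling SGD with a Short Seed

**Algorithm 1 (Shuffling SGD).** Given $x_1^1$, a stepsize $\eta$ and permutations $\pi_1,\dots,\pi_K$, compute

$$x_k^{i+1}=x_k^i-\eta\nabla f_{\pi_k^i}(x_k^i)\quad(1\le i\le n),\qquad x_{k+1}^1=x_k^{n+1}.$$

Return $\bar x=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n x_k^i$. We write $D=\|x_1^1-x_\star\|$.

We first define the generator when $n\ge4$ and $K$ are powers of two. Let $T=nK=2^d$. Fix an integer $r\ge1$ and put

$$\nu=3r+1,\qquad \tau=2^{d/2^r}.$$

Consider a table with rows $0,\dots,T-1$ and columns $0,\dots,d$, which we call *lanes*. Each epoch owns $n$ consecutive rows. It also owns $n$ *tokens*, one per component, and the $i$-th of its rows is the *home row* of its $i$-th token.

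**Algorithm 2 (RMR).** Place every token in its home row in lane $0$. Then run phases $c=0,\dots,d$, each consisting of the following stages. All words are drawn uniformly and independently.

1. *Pulling stage* (only for $c\ge1$). Let $\Gamma_c=\mathrm{RM}_\nu(\log_2n,\mathbb Z_{2^c})$ and draw $Z\in\mathrm{RM}_\nu(\log_2K,\Gamma_c)$. Concatenating its $K$ symbols gives every row a value in $\mathbb Z_{2^c}$. Every token whose current row has value $0$ moves to its home row in lane $c$.
2. *Mixing stages*, one for each $l=\log_2n,\dots,1$. Draw $Z\in\mathrm{RM}_\nu(d-l,\mathbb F_2^l)$. For all $w$ and all $0\le i<2^{l-1}$, exchange the contents of rows $w2^l+i$ and $w2^l+2^{l-1}+i$ in lane $c$ if $\langle Z_w,(i,1)\rangle=1$ over $\mathbb F_2$. Here $i$ is read as a vector of $l-1$ bits.

Finally, read the tokens row by row, and by increasing lane within each row.

Tokens never leave their epoch or share a cell, so the output is a sequence of $K$ permutations. It can be computed in time $T\operatorname{polylog}T$.

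For general $n$ and $K$, round $\max\{n,4\}$ and $K$ up to powers of two, and define $d$ and $\tau$ from the rounded values. Then discard the extra indices and epochs from the output. In all cases $d=O(\log(2nK))$.

### 3.1 New Rate for RMR

**Theorem 1.** *RMR uses at most $(d+1)^{6r+5}$ random bits. There is an absolute constant $c_0>0$ such that, under Assumption 1 and for every $\eta\le c_0/(\tau d^8L)$, Algorithm 1 with RMR satisfies*

$$\mathbb E[f(\bar x)-f_\star]\le\frac1{nK}\sum_{k,i}\mathbb E[f(x_k^i)-f_\star]\lesssim\frac{d\,D^2}{\eta nK}+\tau d^9\min\{1,\eta nL\}\,\eta\sigma_\star^2 .$$

For constant $r$, the seed is polylogarithmic and $\tau\lesssim(nK)^{2^{-r}}$. A slowly growing $r$ removes this polynomial loss.

**Corollary 1.** *With $r=\lceil\log_2d\rceil$, RMR uses $2^{O(\log^2d)}$ random bits. With a tuned constant stepsize, it satisfies*

$$\mathbb E[f(\bar x)-f_\star]\lesssim d^9\left(\frac{LD^2}{nK}+\min\left\{\frac{\sigma_\star D}{\sqrt{nK}},\ \Big(\frac{L\sigma_\star^2D^4}{nK^2}\Big)^{1/3}\right\}\right).$$

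The expression in parentheses is the tuned rate of RR. The generator depends only on $n$ and $K$, and the objective may be chosen with full knowledge of it. We have not optimized the powers of $d$.

### 3.2 Generic Generators Fail

A natural model of a generator with no particular structure is a table that stores an independent uniform permutation for each seed.

**Theorem 2.** *Let $n\ge10$ and $B\le n/1000$. Draw a table of $2^B$ independent uniform permutations. With probability at least $1-ne^{-n/300}$, the following holds for all $L,D>0$ and $0<\eta\le1/L$. There is an instance in dimension $n+1$, satisfying Assumption 1 with $\sigma_\star=0$ and initial distance $D$, on which one epoch with any permutation in the table gives*

$$f(\bar x)-f_\star\gtrsim LD^2/\sqrt n .$$

On the same class, RR achieves $O(LD^2/n)$, and RMR does so up to logarithms. The proof is in Appendix C.

For $B=\lfloor n/1000\rfloor$, a Chernoff bound shows that the table is almost $t$-wise independent with high probability, for $t$ up to a small multiple of $n/\log n$. Note that the hard instance depends on the table and need not be efficiently computable. Theorem 2 therefore concerns worst-case guarantees, and does not predict failure on natural data.

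## 4 Theoretical Analysis

Subsection 4.1 states two core lemmas, and Subsection 4.2 applies them to RMR. Subsections 4.3 and 4.4 prove one bound for each term of the minimum in Theorem 1, and Subsection 4.5 combines them. Until then, $n\ge4$ and $K$ are powers of two and $\eta\le1/(2L)$. We subtract constants so that $f_j(x_\star)=0$ for all $j$, which gives $f\ge0$.

Number the cells $\theta=0,1,\dots$ in reading order. Let $\chi_{\theta j}$ indicate that token $j$ ends in cell $\theta$, and let $f_j$ denote the component of token $j$. Algorithm 1 becomes

$$x_{\theta+1}=x_\theta-\eta g_\theta,\qquad g_\theta=\nabla h_\theta(x_\theta),\qquad h_\theta=\sum_j\chi_{\theta j}f_j .$$

Let $\mathcal P_c$ be generated by the phases before $c$. Whatever has happened earlier, a token is pulled in phase $c$ with probability $2^{-c}$. Likewise, a mixing stage of its lane sends it to either half of its block with probability $1/2$. Put

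$$\kappa_c=\prod_{c<b\le d}(1-2^{-b})\ge\max\{1/4,\,1-2^{-c}\},\qquad q_c=2^{-c}\kappa_c .$$

Then $\mathbb E[\chi_{\theta j}\mid\mathcal P_c]=q_c/n$ for every cell $\theta$ in lane $c$ and every token $j$ of its epoch. For such a cell,

$$\mathbb E\,h_\theta(u)=q_c\,\mathbb E f(u)\qquad\text{for every }\mathcal P_c\text{-measurable }u. \tag{3}$$

For a $\sigma$-algebra $\mathcal G$, define (with $0/0=0$)

$$V_{\mathcal G}(\theta)=\mathbb E\|x_\theta-\mathbb E[x_\theta\mid\mathcal G]\|^2,\qquad \gamma_{\mathcal G}(\theta)^2=\mathbb E\sum_j\frac{\|\operatorname{Cov}(\chi_{\theta j},x_\theta\mid\mathcal G)\|^2}{\mathbb E[\chi_{\theta j}\mid\mathcal G]} .$$

Thus $\gamma_{\mathcal G}$ measures how far the conditional mean of the iterate moves when we learn which token comes next. Finally, set

$$s_\theta^2=\eta^2\mathbb E\|g_\theta\|^2,\qquad R_c=\sum_\theta\lambda_\theta^c s_\theta^2,$$

where $\lambda_\theta^c=1$ in lanes $\ge c$ and $\lambda_\theta^c=2^{1-c}$ in lanes $<c$. Both $\lambda^c_\theta$ and $R_c$ are nonincreasing in $c$.

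### 4.1 Two Core Lemmas

The first lemma shows that $\gamma$ controls both the sampling bias and the growth of the variance.

**Lemma 2.** *Let $\mathcal G\supseteq\mathcal P_c$ and $u=\mathbb E[x_\theta\mid\mathcal G]$. If $\theta$ lies in a lane $<c$, assume that every $\mathbb E[\chi_{\theta j}\mid\mathcal G]$ takes values in $\{0\}\cup[1-2^{1-c},1]$. Then*

$$\mathbb E\,h_\theta(u)\le\mathbb E\,h_\theta(x_\theta)+s_\theta\gamma_{\mathcal G}(\theta)/\eta+L\gamma_{\mathcal G}(\theta)^2/2, \tag{4}$$

$$V_{\mathcal G}(\theta+1)\le V_{\mathcal G}(\theta)+2s_\theta\gamma_{\mathcal G}(\theta)+\lambda_\theta^cs_\theta^2 . \tag{5}$$

The second lemma applies to an arbitrary sequence of random vectors $x_\theta$, with $V_{\mathcal G}$ defined as above. Let $Z$ be uniform in $\mathrm{RM}_\nu(e,\Gamma)$, with $e\le d$, and independent of a $\sigma$-algebra $\mathcal F$. Call $\mathcal G$ *regular* if $\mathcal F\subseteq\mathcal G\subseteq\mathcal F\vee Z$, some fixed set of symbols $Z_t$ is $\mathcal G$-measurable, and the other symbols are uniform and pairwise independent given $\mathcal G$.

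Fix instants $\theta_0\le\theta_1\le\dots\le\theta_{2^e}$ and call $[\theta_t,\theta_{t+1}]$ *period $t$*. Define

$$p_{\mathcal G}(t)^2=\max_{\theta_t\le\theta\le\theta_{t+1}}\big(V_{\mathcal G}(\theta)-V_{\mathcal G\vee Z_t}(\theta)\big).$$

**Lemma 3.** *Let $U_{\mathcal G}=V_{\mathcal G}-\mathcal E$, where $\mathcal E$ is a deterministic function of $\theta$, and let $a_t\ge0$. Suppose that*

$$U_{\mathcal G}(\theta')-U_{\mathcal G}(\theta)\le2a_t\,p_{\mathcal G}(t) \tag{6}$$

*for all regular $\mathcal G$, all $t$, and all $\theta\le\theta'$ in period $t$. Then*

$$\sum_tp_{\mathcal F}(t)^2\le8d\big(U_{\mathcal F}(\theta_0)-U_{\mathcal F\vee Z}(\theta_{2^e})\big)+900\,d^3\tau^2\sum_ta_t^2 .$$

The hypothesis says that the process gains variance, beyond the allowance $\mathcal E$, only by correlating with the current symbol. The conclusion says that these correlations are then small, although most symbols are determined by earlier ones. Both lemmas are proved in Appendix A.

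### 4.2 The Iterate Cannot Anticipate RMR

Applying Lemma 3 to each stage of the generator gives the next lemma, proved in Appendix B.

**Lemma 4.** *Attach any convex $L$-smooth function to each token. There is an absolute constant $C_0\ge1$ such that, with $\beta=C_0\tau d^7$, for every $c$,*

$$\sum_\theta\gamma_{\mathcal P_c}(\theta)^2/\lambda_\theta^c\le\beta^2R_c .$$

Lemma 2 applies to $\mathcal G=\mathcal P_c$. Indeed, a token that sits in an earlier lane when phase $c$ begins stays there with probability $(1-2^{-c})\kappa_c\ge1-2^{1-c}$. Cauchy–Schwarz and (5) therefore give

$$\sum_\theta s_\theta\gamma_{\mathcal P_c}(\theta)\le\beta R_c,\qquad\max_\theta V_{\mathcal P_c}(\theta)\le3\beta R_c . \tag{7}$$

### 4.3 Bound I: The SGD Rate under Large Stepsize

**Theorem 3.** *If $\eta Ld\beta$ is at most a small absolute constant, then*

$$\frac1T\sum_{k,i}\mathbb Ef(x_k^i)\lesssim\frac{dD^2}{\eta T}+d^2\beta\,\eta\sigma_\star^2 .$$

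**Analysis.** Lemma 4 with $c=0$ controls the loss of the iterate averaged over all seeds. To reach the actual iterate, we reveal the phases one at a time. The variance left by phases $c-1$ and later scales as $2^{-c}$. So does the number of gradient steps in lane $c$, and those steps contract this variance. The two factors cancel, so every phase costs the same amount. By the last phase, almost no variance remains.

**Proof of Theorem 3.** Let $S_c$ be the sum of $s_\theta^2$ over lane $c$, and let $Y=\max_c2^cS_c$. Then

$$\sum_cS_c\le2Y,\qquad R_c\le6\cdot2^{-c}Y,\qquad q_c\ge2^{-c}/4 .$$

For $\theta$ in lane $c$, let $u_\theta=\mathbb E[x_\theta\mid\mathcal P_c]$. Let $u'_\theta=\mathbb E[x_\theta\mid\mathcal P_{c-1}]$ if $c\ge1$, and $u'_\theta=x_\star$ if $c=0$. With all sums taken over lane $c$, put

$$F_c=\sum\mathbb Ef(u_\theta),\qquad F'_c=\sum\mathbb Ef(u'_\theta),$$

$$\Lambda_c=\sum\mathbb Eh_\theta(x_\theta),\qquad\Omega_c=\sum\mathbb E\|g_\theta-\nabla h_\theta(u'_\theta)\|^2 .$$

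By (3), (4), (7), Lemma 4 and $\eta L\beta\le1$,

$$q_cF_c\le\Lambda_c+2\beta R_c/\eta . \tag{8}$$

By Lemma 1, for any $u$,

$$\langle g_\theta,x_\theta-u\rangle\ge h_\theta(x_\theta)-h_\theta(u)+\|g_\theta-\nabla h_\theta(u)\|^2/(2L). \tag{9}$$

*Lane 0.* Expand $\|x_{\theta+1}-x_\star\|^2$, sum over all cells, and use (9) with $u=x_\star$. This gives

$$D^2+2Y\ge2\eta\sum_c\Lambda_c+\eta\Omega_0/L .$$

Together with (8) and $F_c\ge0$, we obtain

$$F_0+\Omega_0/L\lesssim(D^2+\beta Y)/\eta . \tag{10}$$

*From lane $c-1$ to lane $c$.* The quantity $V_{\mathcal P_{c-1}}$ starts at zero and stays nonnegative. At a cell of lane $c$, its increment is at most $-2\eta\,\mathbb E\langle g_\theta,x_\theta-u'_\theta\rangle+s_\theta^2$. At all other cells we use (5). Summing and applying (7) gives

$$2\eta\sum_{\text{lane }c}\mathbb E\langle g_\theta,x_\theta-u'_\theta\rangle\le3\beta R_{c-1}.$$

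By (9) and (3), the sum on the left is at least $\Lambda_c-q_cF'_c+\Omega_c/(2L)$. Combining this with (8) and dividing by $q_c$,

$$F_c+\frac{\Omega_c}{2Lq_c}\le F'_c+O(\beta Y/\eta). \tag{11}$$

For $\theta$ in lane $c$, Jensen's inequality gives $\mathbb E\|u'_\theta-u_{\theta-1}\|^2\le s_{\theta-1}^2$. So (2) with $a=d$, and $\eta Ld\le1$, yield

$$F'_c\le(1+1/d)F_{c-1}+Y/\eta . \tag{12}$$

Iterate (11) and (12) from (10), using $(1+1/d)^d\le3$. For all $c$,

$$F_c+F'_c+\frac{\Omega_c}{Lq_c}\lesssim\Xi:=\frac{D^2+d\beta Y}{\eta}. \tag{13}$$

*Bounding $Y$.* Lemma 1 gives $\frac1n\sum_{j=1}^n\|\nabla f_j(u)\|^2\le4Lf(u)+2\sigma_\star^2$. The averaging used for (3) then shows

$$S_c\le2\eta^2\Omega_c+2\eta^2q_c\,(4LF'_c+2T\sigma_\star^2).$$

By (13), $Y\lesssim\eta LD^2+\eta Ld\beta Y+\eta^2T\sigma_\star^2$. The stepsize condition absorbs the middle term. Hence

$$\Xi\lesssim D^2/\eta+d\beta\,\eta T\sigma_\star^2 .$$

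*The actual iterates.* Let $\hat\theta$ be the last cell in the row of $\theta$. By (7), $\mathbb E\|x_{\hat\theta}-u_{\hat\theta}\|^2\le3\beta R_d\le18\beta Y/T$. Also, $\mathbb E\|x_\theta-x_{\hat\theta}\|^2$ is at most $d$ times the sum of $s^2$ over that row. Applying (2) with $a=1$ gives, for every lane $c$,

$$\sum_{\text{lane }c}\mathbb Ef(x_\theta)\le2F_d+2L(18\beta+2d)Y\lesssim\Xi .$$

The points $x_k^i$ are the $x_\theta$ at occupied cells. Since $f\ge0$, summing over the $d+1$ lanes completes the proof. ∎

### 4.4 Bound II: Noise Cancellation under Small Stepsize

**Theorem 4.** *If $\eta\le1/(nL)$, then*

$$\frac1T\sum_{k,i}\mathbb Ef(x_k^i)\lesssim\frac{D^2}{\eta T}+d\beta\,\eta^2nL\sigma_\star^2 .$$

**Proof of Theorem 4.** Following Mishchenko et al. (2020), let $y_k^i=x_\star-\eta\sum_{a<i}\nabla f_{\pi_k^a}(x_\star)$. Write $\mathrm B_k^i(x)=\mathrm B_{f_{\pi_k^i}}(x,x_\star)$, and put

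$$b_k=\sum_i\mathrm B_k^i(x_k^i),\qquad v_k=\sum_i\|y_k^i-x_\star\|^2 .$$

Lemma 6 of Liu (2026a) states that, for arbitrary permutations and $\eta\le1/(2L)$,

$$\eta b_k\le\|x_k^1-x_\star\|^2-\|x_{k+1}^1-x_\star\|^2+2\eta\sum_i\mathrm B_k^i(y_k^i).$$

By smoothness, it follows that $\sum_kb_k\le D^2/\eta+L\sum_kv_k$.

Lemma 1 and Cauchy–Schwarz give $\|x_k^i-x_k^a\|^2\le2\|y_k^i-y_k^a\|^2+4\eta^2nLb_k$. Apply (2) to each term of $f(x_k^i)=\frac1n\sum_a\mathrm B_k^a(x_k^i)$, comparing $x_k^i$ with $x_k^a$. Summing over $i$,

$$\sum_if(x_k^i)\le(2+4\eta^2n^2L^2)\,b_k+8Lv_k\le6b_k+8Lv_k .$$

It remains to bound $\mathbb Ev_k$. Attach the linear functions $\langle\nabla f_j(x_\star),\cdot\rangle$ to the tokens of epoch $k$, attach zero to all other tokens, and start at $x_\star$. This trajectory passes through the points $y_k^i$. Its mean is always $x_\star$, since each cell holds every token of its epoch with equal probability. For this trajectory $R_0=\eta^2n\sigma_\star^2$. Summing (7) over the cells of epoch $k$ gives $\mathbb Ev_k\le3(d+1)\beta\eta^2n^2\sigma_\star^2$, and the theorem follows. ∎

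### 4.5 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** There are at most $(d+1)^2$ stages, and each uses at most $d(d+1)^{2\nu}$ bits. This gives the seed length.

For powers of two, use Theorem 3 if $\eta nL>1$ and Theorem 4 otherwise, together with convexity of $f$. In general, pad the problem with zero components and extra epochs. This multiplies $f-f_\star$ by a factor in $[1/4,1]$, does not increase $\sigma_\star$, and changes $n$ and $K$ by constant factors. The original iterates form a subsequence of the padded ones, and all gaps are nonnegative, so the bound carries over. ∎

**Proof of Corollary 1.** This choice of $r$ gives $\tau\le2$. Apply Theorem 1 with

$$\eta=\min\left\{\frac{c_0}{2d^8L},\ \max\left\{\frac{D}{\sigma_\star\sqrt{nK}},\ \Big(\frac{D^2}{n^2KL\sigma_\star^2}\Big)^{1/3}\right\}\right\}.\qquad∎$$

## 5 Conclusion and Future Work

Up to polylogarithmic factors, the large-stepsize rate of RR can be attained with $T^{o(1)}$ random bits and no change to the algorithm. A generic generator does not attain it even with a linear number of bits.

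The result is asymptotic, and its logarithmic factors are too large to recommend RMR in practice. It remains open whether a polylogarithmic seed is compatible with a polylogarithmic loss. Extensions to the full range $\eta<2/L$ and to the last iterate are also open.

## Appendix A. Missing Proofs of Core Lemmas

### A.1 Proof of Lemma 2

Drop the subscript $\theta$. Let $w_j=\mathbb E[\chi_j\mid\mathcal G]$, $\delta_j=\operatorname{Cov}(\chi_j,x\mid\mathcal G)/w_j$ and $\delta=\sum_j\chi_j\delta_j$. Then

$$\mathbb E\|\delta\|^2=\gamma_{\mathcal G}^2,\qquad\mathbb E[\chi_j(x-u-\delta_j)\mid\mathcal G]=0 .$$

The second identity and convexity give $\mathbb Eh(u)\le\mathbb Eh(x-\delta)$. Smoothness and Cauchy–Schwarz then give (4).

Let $\Delta=\mathbb E\sum_j\chi_j\|\nabla f_j(x)-\nabla f_j(u+\delta_j)\|^2$. The same identity and Lemma 1 give $\mathbb E\langle g,x-u-\delta\rangle\ge\Delta/L$. Expanding the variance of $x-\eta g$, we obtain

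$$V_{\mathcal G}(\theta+1)-V_{\mathcal G}(\theta)\le2s\gamma_{\mathcal G}-2\eta\Delta/L+\eta^2\,\mathbb E\|g-\mathbb E[g\mid\mathcal G]\|^2 .$$

The last term is at most $s^2$, which proves (5) in lanes $\ge c$.

In a lane $<c$, only the token $j$ that occupied the cell at the start of phase $c$ can end there, and $j$ is $\mathcal G$-measurable. Work on an atom of $\mathcal G$ with $w_j>0$, since $g=0$ elsewhere. Let $b$ be the mean of $\nabla f_j(x)$ on this atom given $\chi_j=1$. The conditional variance of $g$ equals

$$\mathbb E[\chi_j\|\nabla f_j(x)-b\|^2\mid\mathcal G]+w_j(1-w_j)\|b\|^2 .$$

The first term has expectation at most $\Delta$, which is absorbed because $\eta\le2/L$. The second is at most $2^{1-c}\,\mathbb E[\|g\|^2\mid\mathcal G]$. ∎

### A.2 Proof of Lemma 3

For $\mathcal G\subseteq\mathcal G'$, we have $V_{\mathcal G}-V_{\mathcal G'}=\mathbb E\|\mathbb E[x\mid\mathcal G']-\mathbb E[x\mid\mathcal G]\|^2$. If moreover $Z_t$ is independent of $\mathcal G'$, then

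$$p_{\mathcal G}(t)\le p_{\mathcal G'}(t). \tag{14}$$

Indeed, $\mathbb E[x\mid\mathcal G\vee Z_t]-\mathbb E[x\mid\mathcal G]$ is then the conditional expectation, given $\mathcal G\vee Z_t$, of the same expression for $\mathcal G'$.

**Step 1: regular $\sigma$-algebras.** Say that $\mathcal G$ has *size $i$* if it is generated by $\mathcal F$, the symbols in at most $i$ blocks, and some coefficients of degree at least $r+3$ of restrictions of $Z$ to blocks. We claim that $\mathcal G$ is regular if $i\le r+1$.

Let $t$ lie outside these blocks and let $t'\ne t$. There is a product $\phi$ of at most $r+2$ bits or complemented bits that equals $1$ at $t$ and vanishes on the blocks and at $t'$. For $z\in\Gamma$, adding $z\phi$ to $Z$ preserves its law. It fixes $Z_{t'}$ and the generators of $\mathcal G$, and it shifts $Z_t$ by $z$. Hence $Z_t$ is uniform and independent of $\mathcal G\vee Z_{t'}$. All $\sigma$-algebras used below have size at most $r+1$, so (6) applies to them.

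**Step 2: the inductive claim.** For a block $I$, let $I^-$ and $I^+$ be the first and last instants of its periods. For a pair $(I,\mathcal G)$, put $\mathcal H=\mathcal G\vee Z_I$ and

$$Q=\sum_{t\in I}p_{\mathcal G}(t)^2,\qquad A=\sum_{t\in I}a_t^2,\qquad W=U_{\mathcal G}(I^-)-U_{\mathcal H}(I^+).$$

By (6), $U_{\mathcal H}$ is nonincreasing on $[I^-,I^+]$, so $W\ge0$. Applying (6) to $\mathcal G$ as well, we get for every $\theta$ in this range

$$V_{\mathcal G}(\theta)-V_{\mathcal H}(\theta)\le W+2\sqrt{QA}. \tag{15}$$

For $0\le h\le r$, say that $(I,\mathcal G)$ has *height $h$* if $\mathcal G$ has size $r-h$ and, given $\mathcal G$, the word $Z_I$ is uniform on a coset of $\mathrm{RM}_{\nu'}$ for some fixed $\nu'\ge r+1+2h$. We prove that every such pair satisfies

$$Q\le\mu_hW+\zeta_hA, \tag{16}$$

where $\mu_0=2T$, $\zeta_0=4T^2$, and for $h\ge1$,

$$\mu_h=8d,\qquad\zeta_h=33d^2\mu_{h-1}+16d\sqrt{\zeta_{h-1}} .$$

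Induction gives $\zeta_h\le900d^3T^{2^{1-h}}$ for $h\ge1$. The whole word, paired with $\mathcal F$, has height $r$. So (16) implies the lemma.

For $h=0$, inequality (15) bounds each $p_{\mathcal G}(t)^2$. Thus $Q\le TW+2T\sqrt{QA}$, which gives (16).

**Step 3: splitting a block.** Let $h\ge1$, and write $\mu=\mu_{h-1}$ and $\zeta=\zeta_{h-1}$. Write $Z_I$ as a $\mathcal G$-measurable word plus a uniform $P\in\mathrm{RM}_{\nu'}$ independent of $\mathcal G$.

Let $\mathcal C_l$ be generated by $\mathcal G$ and the degree-$\nu'$ coefficients of $Z_I$ that involve only $t_1,\dots,t_l$. In particular $\mathcal C_0=\mathcal G$. For a block $J\subseteq I$ of level $l$, let $\mathcal H_J=\mathcal G\vee Z_J$. Restricting $P$ to $J$ preserves these top coefficients, so $\mathcal C_l\subseteq\mathcal H_J$. Define

$$\Phi_J=V_{\mathcal C_l}-V_{\mathcal H_J},\qquad\Psi_l=\sum_{J\text{ of level }l}\Phi_J(J^+),\qquad X=W+\max_l\Psi_l .$$

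Now let $J$ have level $l+1$, with first half $J_0$ and second half $J_1$. Then $P_J=P_0+t_{l+1}P_1$, where $P_0\in\mathrm{RM}_{\nu'}$ and $P_1\in\mathrm{RM}_{\nu'-1}$ are independent uniform words in $l$ variables. Let $P'_0$ be $P_0$ without its degree-$\nu'$ terms.

Given $\mathcal C_l$, the words $P'_0$, $P'_0+P_1$ and $P_1$ are pairwise independent. Over $\mathcal C_l$, the first generates $\mathcal H_{J_0}$ and the second generates $\mathcal H_{J_1}$. The degree-$(\nu'-1)$ coefficients of the third generate $\mathcal C_{l+1}$. So the $L^2$ spaces of these three $\sigma$-algebras are pairwise orthogonal after removing $L^2(\mathcal C_l)$, and all lie in $L^2(\mathcal H_J)$. Bessel's inequality gives, at every instant,

$$\Phi_{J_0}+\Phi_{J_1}\le\Phi_J . \tag{17}$$

The same description shows that $(J_0,\mathcal C_{l+1})$ and $(J_1,\mathcal C_{l+1}\vee Z_{J_0})$ have height $h-1$, with degrees $\nu'-1$ and $\nu'-2$. Their two values of $W$ add up to

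$$U_{\mathcal C_{l+1}}(J^-)-U_{\mathcal C_{l+1}}(J^+)+\Phi_J(J^+).$$

Sum this over all $J$ of level $l+1$. The differences telescope to at most $W$, since $\mathcal G\subseteq\mathcal C_{l+1}\subseteq\mathcal H$. Let $Q'$ be the total of $Q$ over all these pairs. The induction hypothesis gives

$$Q'\le\mu X+\zeta A . \tag{18}$$

**Step 4: summing over levels.** To use (17), we must move $\Phi_{J_0}$ from the instant $J_0^+$ to $J^+$. We have

$$\begin{aligned}\Phi_{J_0}(J_0^+)-\Phi_{J_0}(J^+)={}&\big[U_{\mathcal C_l}(J^-)-U_{\mathcal C_l}(J^+)\big]+\big[U_{\mathcal C_l}(J_0^+)-U_{\mathcal C_l}(J^-)\big]\\&+\big[U_{\mathcal H_{J_0}}(J^+)-U_{\mathcal H_{J_0}}(J_0^+)\big].\end{aligned}$$

Summed over $J$, the first bracket telescopes to at most $W$. Bound the other two by (6). Then use (14) to enlarge their $\sigma$-algebras to those of the two pairs in Step 3. This is allowed because the symbols in each half remain uniform given the enlarged $\sigma$-algebra. These two brackets total at most $2\sqrt{Q'A}$. By (17) and (18),

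$$\Psi_l\le\Psi_{l+1}+W+2\sqrt{(\mu X+\zeta A)A}.$$

At the top level, (15) bounds $\Psi$ by $W+2\sqrt{QA}$. Hence

$$X\le(d+2)W+2\sqrt{QA}+2d\sqrt{(\mu X+\zeta A)A}. \tag{19}$$

Next apply (15) to each one-point block and sum. This gives $Q\le W+\Psi_0+2\sqrt{QA}$, so $Q\le2X+4A$. Substituting in (19) and using $d\ge2$,

$$X\le2dW+4d\sqrt{\mu XA}+4d\sqrt\zeta\,A .$$

Young's inequality gives $X\le4dW+(16d^2\mu+8d\sqrt\zeta)A$. Together with $Q\le2X+4A$, this proves (16). ∎

## Appendix B. Proof of Lemma 4

**Separating the stages.** Let $\mathcal F_m$ be generated by the first $m$ stages, and let $w_{\theta j}^m=\mathbb E[\chi_{\theta j}\mid\mathcal F_m]$. For $\mathcal F_{m-1}\subseteq\mathcal G\subseteq\mathcal F_m$, define $\gamma_{m,\mathcal G}$ like $\gamma_{\mathcal G}$, with $w^m$ in place of $\chi$. Put $\gamma_m=\gamma_{m,\mathcal F_{m-1}}$. Martingale differences give

$$\operatorname{Cov}(\chi,x\mid\mathcal G)=\operatorname{Cov}(w^m,x\mid\mathcal G)+\sum_{m'>m}\mathbb E\big[\operatorname{Cov}(w^{m'},x\mid\mathcal F_{m'-1})\,\big|\,\mathcal G\big].$$

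Apply the triangle inequality. In each term of the sum, use $\|\mathbb E[v\mid\mathcal G]\|^2/\mathbb E[w\mid\mathcal G]\le\mathbb E[\|v\|^2/w\mid\mathcal G]$ with $w=w^{m'-1}$. We obtain

$$\gamma_{\mathcal G}\le\gamma_{m,\mathcal G}+\sum_{m'>m}\gamma_{m'} . \tag{20}$$

Fix $c$, and call a stage *late* if its phase is at least $c$. Put

$$R=R_c,\qquad M=R+2\sum_{m\text{ late}}\sum_\theta s_\theta\gamma_m(\theta).$$

Fix a late stage $m$ in phase $b$, and write $\lambda=\lambda^b$. We will show that

$$N_m:=\sum_\theta\gamma_m(\theta)^2/\lambda_\theta\lesssim d^3M+d^7\tau^2R . \tag{21}$$

Let $U_{\mathcal G}=V_{\mathcal G}-\mathcal E$, where

$$\mathcal E(\theta)=\sum_{\vartheta<\theta}\Big(\lambda_\vartheta s_\vartheta^2+2s_\vartheta\sum_{m'>m}\gamma_{m'}(\vartheta)\Big)\le M .$$

Since $x_0$ is deterministic, $U_{\mathcal G}(0)-U_{\mathcal G'}(\theta)\le M$ for all $\mathcal G$, $\mathcal G'$ and $\theta$. By (5) and (20),

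$$U_{\mathcal G}(\theta+1)-U_{\mathcal G}(\theta)\le2s_\theta\gamma_{m,\mathcal G}(\theta). \tag{22}$$

In every use of (22) below, the conditional occupation probabilities in lanes $<b$ are $0$, $\kappa_b$ or $(1-2^{-b})\kappa_b$. So the hypothesis of Lemma 2 holds.

**A mixing stage.** Let the stage have level $l$. Outside lane $b$ we have $w^m=w^{m-1}$, so $\gamma_{m,\mathcal G}=0$ there.

Consider a cell $\theta$ of lane $b$ in the $t$-th block of $2^l$ rows. Only tokens currently in this block of lane $b$ can end in $\theta$. For them, $w_{\theta j}^m=\kappa_b2^{-l}(1+\varepsilon_j)$, where the sign $\varepsilon_j$ is determined by the switch that acts on $j$.

Let $\mathcal G$ be regular over $\mathcal F_{m-1}$. If $Z_t$ is $\mathcal G$-measurable, then $\gamma_{m,\mathcal G}(\theta)=0$. Otherwise the switches of the block are uniform and pairwise independent given $\mathcal G$, and each acts on at most two tokens. Bessel's inequality gives

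$$\gamma_{m,\mathcal G}(\theta)^2\le2^{1-l}\big(V_{\mathcal G}(\theta)-V_{\mathcal G\vee Z_t}(\theta)\big).$$

Take these blocks as the periods. By (22) and Cauchy–Schwarz, (6) holds with $a_t^2=2\sum s_\theta^2$, where the sum runs over lane $b$ in block $t$. Lemma 3 gives

$$N_m\le2\sum_tp_{\mathcal F_{m-1}}(t)^2\lesssim dM+d^3\tau^2R,$$

which implies (21).

**A pulling stage.** We apply Lemma 3 first within an epoch and then across epochs. Let $\rho=2^{-b}$, and let $\alpha_t$ indicate that row $t$ has value $0$. For a token $j$ that is in row $t$ before the stage:

- $w_{\theta j}^m=\kappa_b(1-\alpha_t)$ at its current cell;
- $w_{\theta j}^m=\kappa_b\alpha_t/n$ at each cell of lane $b$ in its epoch;
- $w_{\theta j}^m=w_{\theta j}^{m-1}$ everywhere else.

Let $\mathcal G$ be regular over $\mathcal F_{m-1}$ for the word $Z$, whose symbols are indexed by epochs. Fix an epoch $k$. Put $\mathcal H=\mathcal G\vee Z_k$ and $P=p_{\mathcal G}(k)$, where the periods are the epochs. If $Z_k$ is $\mathcal G$-measurable, then $U_{\mathcal G}$ is nonincreasing during the epoch.

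Otherwise $Z_k$ is itself a uniform Reed–Muller word, independent of $\mathcal G$, whose symbols are the row values. Let $\mathcal G'$ be regular over $\mathcal G$ for this inner word. Each row holds at most $d$ tokens before the stage. Bessel's inequality gives, for a cell $\theta$ in row $t$ of epoch $k$,

$$\gamma_{m,\mathcal G'}(\theta)^2\le\begin{cases}\rho\,\big(V_{\mathcal G'}(\theta)-V_{\mathcal G'\vee\alpha_t}(\theta)\big)&\text{in lanes}<b,\\[2pt]\frac dn\big(V_{\mathcal G'}(\theta)-V_{\mathcal H}(\theta)\big)\le\frac dnP^2&\text{in lane }b,\\[2pt]0&\text{in lanes}>b.\end{cases} \tag{23}$$

Fix instants $\theta\le\theta'$ in the epoch and put $G^2=d\sum_{\theta\le\vartheta<\theta'}\lambda_\vartheta s_\vartheta^2$. We apply Lemma 3 to the inner word with the following choices.

- The periods are the rows, with their endpoints clipped to $[\theta,\theta']$.
- We take $a_t=\sqrt\rho\sum s_\vartheta$, summed over the cells of period $t$ in lanes $<b$. Then $\sum_ta_t^2\le G^2$.
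- At each cell $\vartheta$ of lane $b$, we add $2P\sqrt{d/n}\,s_\vartheta$ to the increment of $\mathcal E$. Between $\theta$ and $\theta'$, these additions total at most $2PG$.

By (22) and (23), hypothesis (6) holds. Let $Q$ be the sum of the inner quantities $p_{\mathcal G}(t)^2$. Since $V_{\mathcal G}(\theta')-V_{\mathcal H}(\theta')\le P^2$, Lemma 3 gives

$$Q\le8d\big(U_{\mathcal G}(\theta)-U_{\mathcal G}(\theta')+P^2+2PG\big)+900d^3\tau^2G^2 . \tag{24}$$

Summing (22) also gives $U_{\mathcal G}(\theta')-U_{\mathcal G}(\theta)\le2G\sqrt Q+2PG$. If the left side is positive, then (24) shows $Q\lesssim dP^2+d^3\tau^2G^2$. So in all cases, for an absolute constant $C_1$,

$$U_{\mathcal G}(\theta')-U_{\mathcal G}(\theta)\le C_1\big(\sqrt d\,GP+d^{3/2}\tau G^2\big).$$

This is hypothesis (6) for the outer word $Z$. To see this, take $a_k=C_1\sqrt d\,G_k$, where $G_k$ is the value of $G$ for the whole epoch, and add $C_1d^{5/2}\tau\lambda_\vartheta s_\vartheta^2$ to each increment of the original $\mathcal E$.

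Let $P_k$ and $Q_k$ be the values of $P$ and $Q$ for the whole epoch $k$ and $\mathcal G=\mathcal F_{m-1}$. Since $\sum_kG_k^2\le dR$, Lemma 3 yields

$$\sum_kP_k^2\lesssim dM+d^5\tau^2R .$$

Now sum (24) over the epochs. The $U$ terms telescope to at most $M$, so $\sum_kQ_k\lesssim d^2M+d^6\tau^2R$. By (23), $N_m\le d\sum_k(Q_k+P_k^2)$, which proves (21).

**Combining the stages.** There are at most $(d+1)^2$ stages. By Cauchy–Schwarz, $\sum_\theta s_\theta\gamma_m(\theta)\le\sqrt{RN_m}$ for every late stage. The definition of $M$ and (21) give

$$M\lesssim d^{7/2}\sqrt{RM}+d^{11/2}\tau R .$$

Hence $M\lesssim d^7\tau R$ and $N_m\lesssim d^{10}\tau^2R$. Finally, apply (20) at the first stage of phase $c$, and use $\lambda^c\ge\lambda^b$ for $b\ge c$:

$$\Big(\sum_\theta\gamma_{\mathcal P_c}(\theta)^2/\lambda_\theta^c\Big)^{1/2}\le\sum_{m\text{ late}}\sqrt{N_m}\lesssim d^7\tau\sqrt R .\qquad∎$$

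## Appendix C. Proof of Theorem 2

**A property of the table.** For a table entry $\pi$, let $\phi_\pi\in\mathbb R^n$ equal $1$ on the first $\lfloor n/2\rfloor$ indices of $\pi$, $-1$ on the last $\lfloor n/2\rfloor$, and $0$ on any remaining index. Let $A$ be a prefix of fixed length of another entry. Hoeffding's (1963) inequality for sampling without replacement gives

$$\Pr\big[\langle\phi_\pi,\mathbf 1_A\rangle>n/10\big]\le e^{-n/200}.$$

There are at most $n4^B$ choices of the two entries and the length. So with probability at least $1-ne^{-n/300}$, all these inner products are at most $n/10$. Fix such a table. By scaling, assume $L=D=1$.

**Small stepsizes.** The variables are $(z,y)\in\mathbb R\times\mathbb R^n$, and the initial point is $(1,0)$. If $\eta\le n^{-1/2}$, take $f_j=z^2/(4\sqrt n)$ for all $j$. Then $z\ge1/2$ throughout the epoch, so $f(\bar x)\ge1/(16\sqrt n)$.

**Large stepsizes.** If $\eta>n^{-1/2}$, put $a=1/(2\sqrt{\eta n})\le1/2$ and $v=\eta a/4$. Define $H$ by $H(0)=0$ and $H'(s)=\frac14\min\{\max\{s,0\},a\}$. Let $C_j$ be the convex hull of $0$ and all vectors $v\mathbf 1_A$, where $A$ is the set of predecessors of $j$ in some table entry. Set

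$$f_j(z,y)=H(2az-y_j)+\tfrac14\operatorname{dist}(y,C_j)^2 .$$

Both terms are convex, nonnegative and $\frac12$-smooth, and both vanish at the origin. So Assumption 1 holds with $x_\star=0$ and $f_\star=\sigma_\star=0$.

Run one epoch with a table entry $\pi$. We claim that when $j$ is processed, $z\ge1/2$ and $y=v\mathbf 1_A$, where $A$ is the set of predecessors of $j$. Given this, $y\in C_j$, so the distance term has zero gradient. Also $2az-y_j\ge a$. The step therefore sets $y_j=v$ and lowers $z$ by $\eta a^2/2=1/(8n)$. The claim follows by induction.

It follows that $\bar y_{\pi^i}=v(n-i)/n$, and hence $\langle\phi_\pi,\bar y\rangle\ge vn/5$. Let $j$ be among the first $\lfloor n/10\rfloor$ indices of $\pi$. Every generator of $C_j$ has inner product at most $vn/10$ with $\phi_\pi$. For the generator coming from $\pi$, this holds because $|A|\le n/10$. For the others, it is the property of the table. Since $\|\phi_\pi\|\le\sqrt n$,

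$$\operatorname{dist}(\bar y,C_j)^2\ge v^2n/100=\eta/6400 .$$

This holds for a constant fraction of the components, so $f(\bar x)\gtrsim\eta>n^{-1/2}$. ∎
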